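# A short convergence proof for self-adaptive algorithms for the split feasibility problem with multiple output sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Taddele, Kumam, Sunthrayuth and Gebrie proved a weak and a strong convergence theorem for two self-adaptive relaxed CQ algorithms in Hilbert spaces. The theorems concern consistent split feasibility problems with multiple output sets, where the sets are level sets of convex functions whose subdifferentials are bounded on bounded sets. We give short, self-contained proofs of both theorems at full strength. The simplification lies mainly in the strong convergence theorem, which we deduce from one inequality and the weak compactness of a ball centred at the anchor. The proof needs no preliminary bound on the iterates, no division into cases and no auxiliary lemma on real sequences. It also allows a wider range of relaxation parameters.

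**Keywords** Split feasibility problem with multiple output sets · Relaxed CQ algorithm · Halpern iteration · Strong convergence · Penalty function

**Mathematics Subject Classification** 47H09 · 47J25 · 65J15 · 65K10

## 1 Introduction

Let $C$ and $Q$ be closed convex sets in two real Hilbert spaces, and let $A$ be a bounded linear operator from the first space to the second. The *split feasibility problem* (SFP) of Censor and Elfving [1] asks for a point $x\in C$ with $Ax\in Q$. Its basic solution method is Byrne's CQ algorithm [2],
$$x_{n+1}=P_C\big(x_n-\tau_nA^*(I-P_Q)Ax_n\big).$$
Yang [3] replaced $C$ and $Q$ by half-spaces containing them, which makes the projections explicit. López et al. [4] found a step size that does not involve $\|A\|$. They also obtained strong convergence by averaging each step with a fixed anchor $u$, as in Halpern's iteration [5].

Reich et al. [6] allowed several outputs. Take real Hilbert spaces $H,H_1,\dots,H_N$, bounded linear operators $A_i:H\to H_i$, and closed convex sets $C\subseteq H$ and $Q_i\subseteq H_i$. The *split feasibility problem with multiple output sets* (SFPMOS) asks for a point of
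$$\Omega:=C\cap\bigcap_{i=1}^N A_i^{-1}(Q_i). \tag{1}$$
Taddele et al. [7] designed two self-adaptive relaxed algorithms for this problem, recalled with their assumptions in Section 3. They proved that the first converges weakly to a solution [7, Theorem 1] and that the second converges strongly to $P_\Omega u$ [7, Theorem 2].

The strong convergence theorem is the harder one, because the error $\|x_n-P_\Omega u\|$ need not decrease. The proof in [7] first bounds the iterates. It then applies Xu's lemma [8] when the error is eventually decreasing, and Maingé's index construction [9] when it is not. The same division into cases appears in recent work on related iterations [10, Theorem 3.4].

Two ways to shorten such proofs are known, and we borrow from both.

* Khatibzadeh and Mohebbi [11, Theorem 2.3] treat Halpern's iteration for strongly quasi-nonexpansive sequences of mappings. As is usual in CAT(0) spaces (see also [12]), they keep the distance to the anchor in the error recursion. They then use boundedness of the iterates and a subsequence lemma of Saejung and Yotkaew [13], which contains the case analysis.
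* One can divide the residual by the anchoring weight $\alpha_n$ and keep the quotient inside the error term of Xu's lemma. We attribute this device, from memory, to Wang and Xu [14]; such a quotient also occurs in [10, (3.4)]. In its usual form, the argument bounds the iterates, shows that the error term has a finite upper limit, and compares $x_{n+1}$ with $x_n$ along a subsequence attaining that limit. It ends with the variational inequality for $P_\Omega u$.

In finite dimensions, Barros et al. [15, Theorem 3.3] use a different scalar lemma, proved by a level-crossing argument.

*Question.* Can strong convergence be proved directly, with neither a preliminary bound on the iterates nor an analysis of the oscillations of the error?

We show that it can. We add the squared distance to the anchor and the rescaled residual to form a single nonnegative quantity $F_n$. An upper bound for $F_n$ along a subsequence gives three things at once: a weak cluster point, its feasibility, and a bound on its distance from $u$. Hence $\liminf F_n\ge\operatorname{dist}(u,\Omega)^2$, and this is all that the error recursion needs. The reasoning is that of the classical exterior penalty method. Our contribution is the observation that it makes the other steps listed above unnecessary.

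Section 2 lists the elementary facts we use. Section 3 contains the algorithms and the complete proofs. Section 4 treats the generalized split feasibility problem.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence. Weakly convergent sequences are bounded. Every sequence in a closed ball of a Hilbert space has a subsequence converging weakly to a point of that ball.

For a nonempty closed convex set $K$, let $P_Kw$ be the point of $K$ nearest to $w$. The standard inequality $\langle w-P_Kw,\,v-P_Kw\rangle\le0$ for $v\in K$ can be written as
$$\langle w-v,\;w-P_Kw\rangle\ge\|w-P_Kw\|^2\qquad(v\in K). \tag{2}$$
We also use the identity
$$\|\alpha v+(1-\alpha)w\|^2=\alpha\|v\|^2+(1-\alpha)\|w\|^2-\alpha(1-\alpha)\|v-w\|^2. \tag{3}$$
These facts can be found in [16]. Finally, for a convex function $q$, the notation $\eta\in\partial q(w)$ means that $q(v)\ge q(w)+\langle\eta,v-w\rangle$ for all $v$.

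## 3 The algorithms for the SFPMOS and their convergence

Put $H_0:=H$, $A_0:=I$ and $Q_0:=C$. Throughout this section we make the assumptions of [7]:

* **(A1)** For $i=0,\dots,N$, we have $Q_i=\{v\in H_i:q_i(v)\le0\}$, where $q_i:H_i\to\mathbb R$ is convex, lower semicontinuous and subdifferentiable everywhere, and $\partial q_i$ is bounded on bounded sets.
* **(A2)** The closed convex set $\Omega$ in (1) is nonempty.

Fix $\beta>0$ and weights $\vartheta_1,\dots,\vartheta_N>0$. Let the relaxation parameters satisfy $\rho_1^n,\rho_2^n>0$ and $\rho_1^n+\rho_2^n<2$, and set
$$\kappa_n:=(2-\rho_1^n-\rho_2^n)\min\{\rho_1^n,\rho_2^n\}\in(0,\tfrac12].$$
The hypothesis on these parameters in [7] is that
$$0<a\le\rho_1^n,\rho_2^n\le b<1\quad\text{for all } n \tag{4}$$
with constants $a,b$. It implies $\kappa_n\ge2a(1-b)>0$.

Both algorithms use the following step from a point $x_n\in H$. For $i=0,\dots,N$, choose $\eta_i^n\in\partial q_i(A_ix_n)$ and put
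$$Q_i^n:=\{v\in H_i:q_i(A_ix_n)\le\langle\eta_i^n,A_ix_n-v\rangle\},\qquad r_i^n:=(I-P_{Q_i^n})A_ix_n .$$
By the subgradient inequality, the closed convex set $Q_i^n$ contains $Q_i$, so the projection is defined. Next put
$$e_n:=\sum_{i=1}^N\vartheta_i\|r_i^n\|^2,\qquad g_n:=\sum_{i=1}^N\vartheta_iA_i^*r_i^n,\qquad\bar\tau_n:=\max\{\|g_n\|,\beta\},$$
and
$$y_n:=x_n-\rho_1^nr_0^n-\rho_2^n\frac{e_n}{\bar\tau_n^2}\,g_n. \tag{5}$$
We measure the residual of this step by
$$\mu_n:=\|r_0^n\|,\qquad\nu_n:=e_n/\bar\tau_n,\qquad d_n:=\mu_n^2+\nu_n^2 .$$

The next lemma records the two usual properties of a relaxed CQ step (compare [3, 4, 7]).

**Lemma 1** *Assume (A1) and (A2). Let $\{x_n\}$ be any sequence in $H$, and define $y_n$ by (5).*

1. *For all $p\in\Omega$ and all $n$, we have $\|y_n-p\|^2\le\|x_n-p\|^2-\kappa_nd_n$.*
2. *If $y_n\rightharpoonup z$ and $d_n\to0$ along a common subsequence, then $z\in\Omega$.*

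*Proof* Fix $p\in\Omega$.

(1) Since $A_ip\in Q_i^n$, inequality (2) gives $\langle x_n-p,A_i^*r_i^n\rangle\ge\|r_i^n\|^2$ for $i=0,\dots,N$. This and $\|g_n\|\le\bar\tau_n$ yield
$$\langle x_n-p,x_n-y_n\rangle\ge\rho_1^n\mu_n^2+\rho_2^n\nu_n^2=:D_n,\qquad\|x_n-y_n\|\le\rho_1^n\mu_n+\rho_2^n\nu_n. \tag{6}$$
By the Cauchy–Schwarz inequality, $\|x_n-y_n\|^2\le(\rho_1^n+\rho_2^n)D_n$. Expanding the square, we obtain
$$\|y_n-p\|^2\le\|x_n-p\|^2-(2-\rho_1^n-\rho_2^n)D_n\le\|x_n-p\|^2-\kappa_nd_n.$$

(2) We work along the given subsequence. By (6), $x_n-y_n\to0$, so $x_n\rightharpoonup z$ and $x_n$ is bounded. Then $\eta_i^n$ is bounded by (A1), and $\bar\tau_n$ is bounded because $\|r_i^n\|\le\|A_ix_n-A_ip\|$. Thus $e_n=\nu_n\bar\tau_n\to0$. Since also $\mu_n\to0$, we have $r_i^n\to0$ for $i=0,\dots,N$.

Choose $\zeta_i\in\partial q_i(A_iz)$. As $A_ix_n-r_i^n\in Q_i^n$,
$$q_i(A_iz)+\langle\zeta_i,A_i(x_n-z)\rangle\le q_i(A_ix_n)\le\langle\eta_i^n,r_i^n\rangle .$$
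Both inner products tend to zero. Hence $q_i(A_iz)\le0$ for $i=0,\dots,N$, that is, $z\in\Omega$. □

### 3.1 Weak convergence theorem

**Algorithm 1** ([7, Algorithm 1]) Choose $x_0\in H$. For $n\ge0$, compute $y_n$ by (5) and set $x_{n+1}:=y_n$.

**Theorem 1** *Assume (A1), (A2) and $\inf_n\kappa_n>0$; the last condition holds in particular under (4). Then the sequence of Algorithm 1 converges weakly to a point of $\Omega$.*

*Proof* This is the classical argument of Opial [17]. By Lemma 1(1), for each $p\in\Omega$ the sequence $\|x_n-p\|$ is nonincreasing, hence convergent, and $d_n\to0$. So $\{x_n\}$ is bounded. Since $x_{n+1}=y_n$, Lemma 1(2) shows that its weak cluster points lie in $\Omega$. If $z$ and $z'$ are two of them, then
$$2\langle x_n,z-z'\rangle=\|x_n-z'\|^2-\|x_n-z\|^2+\|z\|^2-\|z'\|^2$$
converges. Passing to the two subsequences gives $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, so $z=z'$. A bounded sequence with only one weak cluster point converges weakly to it. □

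### 3.2 Strong convergence theorem

**Algorithm 2** ([7, Algorithm 3]) Choose $u,x_0\in H$ and $\{\alpha_n\}\subset(0,1)$. For $n\ge0$, compute $y_n$ by (5) and set
$$x_{n+1}:=\alpha_nu+(1-\alpha_n)y_n .$$

**Theorem 2** *Assume (A1), (A2), $\sum_n\alpha_n=\infty$ and $\alpha_n/\kappa_n\to0$; under (4), the last condition is simply $\alpha_n\to0$. Then the sequence of Algorithm 2 converges strongly to $P_\Omega u$.*

*Proof* Put $p:=P_\Omega u$, $R:=\|u-p\|$, $s_n:=\|x_n-p\|^2$ and
$$F_n:=\|y_n-u\|^2+\frac{\kappa_n}{\alpha_n}\,d_n .$$
By (3) and Lemma 1(1),
$$\begin{aligned}s_{n+1}&=\alpha_nR^2+(1-\alpha_n)\|y_n-p\|^2-\alpha_n(1-\alpha_n)\|y_n-u\|^2\\&\le(1-\alpha_n)s_n+\alpha_n\big(R^2-(1-\alpha_n)F_n\big).\end{aligned} \tag{7}$$

We claim that $\liminf F_n\ge R^2$. Otherwise there is $t\in[0,R)$ with $F_n\le t^2$ along a subsequence. Along it, $\|y_n-u\|\le t$ and $d_n\le t^2\alpha_n/\kappa_n\to0$. These $y_n$ have a weak cluster point $z$ with $\|z-u\|\le t$, and $z\in\Omega$ by Lemma 1(2). This contradicts $R=\operatorname{dist}(u,\Omega)$.

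Let $\varepsilon>0$. Since $\kappa_n\le\frac12$, we have $\alpha_n\to0$. So the claim and (7) give $s_{n+1}-\varepsilon\le(1-\alpha_n)(s_n-\varepsilon)$ for all $n$ from some index $m$ on. Therefore
$$s_n-\varepsilon\le(s_m-\varepsilon)\prod_{k=m}^{n-1}(1-\alpha_k)\qquad(n>m).$$
The product tends to zero because $\sum_k\alpha_k=\infty$. Thus $\limsup s_n\le\varepsilon$ for every $\varepsilon>0$, and $x_n\to p$. □

Under (4), Theorems 1 and 2 are exactly Theorems 1 and 2 of [7]. The choices $N=1$ and $u=x_0$ give the corollaries stated there for the SFP and for the solution nearest to the starting point.

**Remark 1** Theorem 2 allows one relaxation parameter to exceed $1$. It also allows both to tend to $0$, or both to tend to $1$ from below, provided that $\alpha_n/\kappa_n\to0$.

This condition cannot be weakened to boundedness of $\alpha_n/\kappa_n$, even when $\alpha_n\to0$. Take $N=1$, $H=H_1=\mathbb R$, $A_1=I$, $q_0(x)=x$ and $q_1(x)=x-1$, so that $\Omega=(-\infty,0]$. Let
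$$u=1,\qquad x_0=\tfrac12,\qquad\alpha_n=\frac1{n+3},\qquad\rho_1^n=\rho_2^n=\frac1{n+2}.$$
Then $\sum_n\alpha_n=\infty$ and $\alpha_n/\kappa_n\to\frac12$. If $x_n=\frac12$, then $r_0^n=\frac12$ and $r_1^n=0$, so
$$x_{n+1}=\frac1{n+3}+\frac{n+1}{2(n+3)}=\frac12.$$
The sequence is therefore constant at $\frac12$, whereas $P_\Omega u=0$.

## 4 Application to the generalized split feasibility problem

Let $H_0,\dots,H_N$ be real Hilbert spaces with closed convex subsets $Q_0,\dots,Q_N$, and let $B_i:H_{i-1}\to H_i$, $i=1,\dots,N$, be bounded linear operators. The generalized split feasibility problem of Reich and Tuyen [18] asks for a point of
$$S:=\{x\in Q_0:\ B_i\cdots B_1x\in Q_i\ \text{ for } i=1,\dots,N\}.$$
As observed in [6], this is an instance of (1). We therefore also recover Theorems 3 and 4 of [7].

**Corollary 1** *Assume that $Q_0,\dots,Q_N$ satisfy (A1) and that $S\ne\emptyset$. Take $H:=H_0$, $C:=Q_0$ and $A_i:=B_i\cdots B_1$, with the remaining parameters as in Section 3.*

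1. *If $\inf_n\kappa_n>0$, the sequence of Algorithm 1 converges weakly to a point of $S$.*
2. *If $\sum_n\alpha_n=\infty$ and $\alpha_n/\kappa_n\to0$, the sequence of Algorithm 2 converges strongly to $P_Su$.*

*Proof* Each $A_i$ is bounded and linear, and $\Omega=S$. Apply Theorems 1 and 2. □

## References

1. Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)
2. Byrne, C.: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. **18**, 441–453 (2002)
3. Yang, Q.: The relaxed CQ algorithm solving the split feasibility problem. Inverse Probl. **20**, 1261–1266 (2004)
4. López, G., Martín-Márquez, V., Wang, F., Xu, H.-K.: Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Probl. **28**, 085004 (2012)
5. Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
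6. Reich, S., Truong, M.T., Mai, T.N.H.: The split feasibility problem with multiple output sets in Hilbert spaces. Optim. Lett. **14**, 2335–2353 (2020)
7. Taddele, G.H., Kumam, P., Sunthrayuth, P., Gebrie, A.G.: Self-adaptive algorithms for solving split feasibility problem with multiple output sets. Numer. Algorithms **92**, 1335–1366 (2023)
8. Xu, H.-K.: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
9. Maingé, P.-E.: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899–912 (2008)
10. Colao, V., Foglia, K.R.: On the convergence of HalpernSGD. arXiv:2601.18906 (2026)
11. Khatibzadeh, H., Mohebbi, V.: On the iterations of a sequence of strongly quasi-nonexpansive mappings with applications. arXiv:1611.02979 (2016)
12. Saejung, S.: Halpern's iteration in CAT(0) spaces. Fixed Point Theory Appl. **2010**, 471781 (2010)
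13. Saejung, S., Yotkaew, P.: Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. **75**, 742–750 (2012)
14. Wang, F., Xu, H.-K.: Weak and strong convergence of two algorithms for the split fixed point problem. Numer. Math. Theory Methods Appl. **11**, 770–781 (2018)
15. Barros, P., Guigues, V., Behling, R., Santos, L.-R.: New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026)
16. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)
17. Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Am. Math. Soc. **73**, 591–597 (1967)
18. Reich, S., Tuyen, T.M.: Iterative methods for solving the generalized split common null point problem in Hilbert spaces. Optimization **69**, 1013–1038 (2020)
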